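# Sharp Rationality Thresholds for Exploiting a Quantal Opponent with a Single Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Milec et al. proved that optimally exploiting a logit opponent in a zero-sum extensive-form game is NP-hard, using games in which the rational player makes many decisions. We show that one binary decision suffices, and we determine how rational the opponent must be for this to happen. Payoffs lie in $[0,1]$ and the rationality parameter $\lambda$ is fixed. (1) For the counterfactual logit response there is a threshold $\lambda_C\in[6,\,6.95]$. Above it, approximation within some additive constant is NP-hard with one binary decision, perfect information and no chance. Below it, all perfect-information games admit an additive FPTAS. (2) For the logit agent response, games with one binary decision have their threshold at exactly $2+2z_0=4.3993\ldots$, where $z_0\tanh z_0=1$. The hard games hide the decision and use chance. (3) For the counterfactual response, every $\varepsilon>0$ and every large enough $\lambda$, it is NP-hard to distinguish a gain of at most $\varepsilon$ from a gain of at least $1-\varepsilon$.

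## 1 Introduction

A quantal opponent makes mistakes, and makes cheap ones more often than costly ones. The best strategy to commit to against such an opponent is a Quantal Stackelberg Equilibrium (QSE). It has been studied in security games (Yang, Ordóñez, and Tambe 2012), normal-form games (Černý et al. 2020) and extensive-form games (Černý et al. 2021; Milec et al. 2021).

Milec et al. introduced the counterfactual logit response and proved that computing a QSE against it is NP-hard even in zero-sum games. They then turned to heuristics based on regret minimization. Their reduction from Partition uses chance, imperfect information, large numbers, and one decision of the rational player per item. It does not exclude an approximation scheme. Other hardness results for commitment (Letchford and Conitzer 2010; Kroer and Sandholm 2020; Černý et al. 2021) also rely, to our knowledge, on a committing player with many choices.

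We ask **whether a logit opponent is easy to exploit when the rational player only has to choose one probability.** In normal form the answer is yes: the utility is $(1+\lambda)$-Lipschitz in that probability, so grid search works. In extensive form the answer changes at a critical value of $\lambda$. Above it, the opponent's own backward induction can be chaotic. It can extract a truth assignment from the probability and evaluate a Boolean formula on it.

The starting point is that the Boltzmann average can expand distances (Littman 1996). Asadi and Littman (2017) used this to construct a decision process with two fixed points. We also borrow three ideas from other areas. Linear maps and squares can be obtained from a smooth function by rescaling (Koiran and Sontag 1997; Kidger and Lyons 2020). Iterated folds produce exponentially many oscillations (Li and Yorke 1975; Telgarsky 2016). Satisfiability can be encoded in a single variable (Plaisted 1984). Unlike a neural network, however, a game with bounded payoffs has no weights with which to rescale. Amplification must be built from the opponent's choices, and the threshold is the point at which this becomes possible.

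We make three contributions. **1)** We identify this point for two logit models. **2)** We prove that above it a single binary decision makes QSE hard to approximate. For the counterfactual model, the gap approaches the whole payoff range as $\lambda$ grows. **3)** We give approximation schemes below it, so the thresholds cannot be lowered unless P = NP.

## 2 Background

### Two-player extensive-form games

All games are finite, zero-sum and have perfect recall. They are given as explicit trees with $N$ histories and rational data. The rational player is the *leader* and has payoffs $u(z)\in[0,1]$. The quantal player is the *follower*.

A leader's strategy is described by its realization plan $r$, where $r(h)$ is the product of her action probabilities on the path to $h$. The corresponding product for chance is $\pi_c(h)$. In a *one-decision game*, the leader has a single information set, with two actions.

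### Quantal response models

At each information set, the follower plays action $a$ with probability proportional to $e^{-\lambda x_a}$. Here $x_a$ is the leader's value of $a$, given that the follower continues to play in the same way.

- In the *logit agent quantal response* (LAQR) of McKelvey and Palfrey (1998), $x_a$ is the expected payoff conditional on reaching the information set. Play at unreachable sets does not affect the utility.
- In the *counterfactual logit quantal response* (CLQR) of Milec et al., $x_a$ is the counterfactual value. It equals the conditional payoff times the probability that the leader and chance play to reach the set.

The parameter $\lambda>0$ is a fixed rational number. Constants and polynomial running times may depend on it.

### Measures of quality

Let $U(r)$ be the leader's utility against the response to $r$. A QSE attains $\mathrm{OPT}=\max_r U(r)$. The *gain* of $r$ is $U(r)$ minus the value of the game. Its *exploitability* is the value of the game minus its utility against a best response. An *FPTAS* finds a strategy with $U(r)\ge \mathrm{OPT}-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

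## 3 Quantal Equilibria with a Single Decision

This section defines the two thresholds and states the lower bounds. Complete proofs are in the appendix.

### Rationality thresholds

Multiply all payoffs by $\lambda$, so that they lie in $[0,\lambda]$ and the rationality becomes 1. A follower's node whose actions have values $x_1,\dots,x_b$ then has value

$$B(x_1,\dots,x_b)=\frac{\sum_a x_ae^{-x_a}}{\sum_a e^{-x_a}}.$$

**Definition 1.** A *choice step* in $[0,\beta]$ is a map $x\mapsto B(x,c_1,\dots,c_k)$ with all $c_i\in[0,\beta]$. A *chance step* is a map $x\mapsto yx+(1-y)c$ with $y\in[0,1]$ and $c\in[0,\beta]$. A *chain* is a finite, possibly empty, composition of steps.

Let $K_C(\beta)$ be the supremum of $|\varphi'(x)|$ over $x\in[0,\beta]$ and all chains $\varphi$ of choice steps. Define $K_A(\beta)$ in the same way with both kinds of steps. Both functions are nondecreasing. Set

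$$\lambda_C=\sup\{\beta:K_C(\beta)<\infty\},\qquad \lambda_A=\sup\{\beta:K_A(\beta)<\infty\}.$$

**Proposition 1.** *We have $6\le\lambda_C\le6.95$ and $\lambda_A=2+2z_0=4.3993\ldots$, where $z_0>0$ solves $z_0\tanh z_0=1$. Moreover, $K_A(\lambda_A)<\infty$.*

*Proof (Sketch).* For the lower bounds, we give metrics on the payoff interval in which no step expands distances. For the upper bounds, we give expanding sequences of steps that can be repeated. ∎

### Hardness above the thresholds

**Theorem 2.** *In one-decision zero-sum games, it is NP-hard to approximate OPT, or to find a strategy approximating it, within some additive constant depending only on $\lambda$, in each of the following cases:*

1. *The follower plays CLQR and $\lambda>\lambda_C$. This holds even with perfect information and no chance moves.*
2. *The follower plays LAQR and $\lambda>\lambda_A$. Here the leader's move is hidden and chance moves are allowed.*

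*Proof (Sketch).* Above the threshold, chains can amplify a small signal by any factor. Together with a critical point of $B$, this lets subtrees approximate any continuous function at a small scale. We iterate a folding map so that the signs of its first $n$ iterates run through all truth assignments as the leader's probability varies. Further subtrees evaluate a formula on these signs. ∎

The perfect-information case uses a particular feature of CLQR. A leader who enters a subtree with probability $p$ faces rationality $\lambda p$ inside it. For large $\lambda$, this effect can determine almost the whole payoff.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $\lambda_\varepsilon$ such that, against CLQR with any fixed $\lambda\ge\lambda_\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge1-\varepsilon$. This holds for one-decision zero-sum games with perfect information, no chance moves and value $0$.*

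For such $\lambda$, unless P = NP, no polynomial-time method can guarantee gain $2\varepsilon$ even when gain $1-\varepsilon$ is available. This includes any polynomial-time implementation of the COMB and RQR heuristics of Milec et al. Every strategy in these games has exploitability zero, so the bound also applies to their baseline of selecting the best Nash strategy.

The construction has two further consequences. The first is unconditional.

**Corollary 4.** *Fix $\lambda>\lambda_C$.*

1. *Against CLQR, there are one-decision perfect-information games with $O(n)$ histories in which $U$ has at least $2^n$ local maxima, separated by valleys of constant depth.*
2. *There is a fixed interval of rationality parameters over which it is NP-hard to maximize, within some additive constant, the LAQR likelihood of one observed choice. This holds in one-player trees without chance.*

## 4 Computing Quantal Equilibria Below the Thresholds

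We say that the leader is *bounded* if her total number of actions, summed over her information sets, is at most a fixed constant. The follower's part of the game is unrestricted.

**Theorem 5.** *QSE in zero-sum games admits an FPTAS in each of the following cases:*

1. *The follower plays CLQR, $\lambda<\lambda_C$, and either the leader is bounded or the game has perfect information.*
2. *The follower plays LAQR, $\lambda\le\lambda_A$, and the leader is bounded.*

*Proof (Sketch).* The sensitivity of the root value to any intermediate value is the derivative of a chain, so it is bounded independently of the depth. For a bounded leader we search over polynomially many strategies. With perfect information we use dynamic programming over rounded reach probabilities and values. ∎

### Summary of the results

| Response | Zero-sum games | FPTAS | NP-hard within a constant |
|---|---|---|---|
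| CLQR | perfect information | $\lambda<\lambda_C$ | $\lambda>\lambda_C$ |
| CLQR | bounded leader | $\lambda<\lambda_C$ | $\lambda>\lambda_C$ |
| LAQR | bounded leader | $\lambda\le\lambda_A$ | $\lambda>\lambda_A$ |

## 5 Conclusion

The difficulty of exploiting a logit opponent need not come from the size of the leader's strategy space. Above a constant level of rationality, the response itself makes the choice of one probability intractable. Below that level, the same problem has an FPTAS. Our hard instances are deep, specially built trees, so they are consistent with the good performance of heuristics on standard benchmarks. We have not determined $\lambda_C$ in closed form, and we leave the case $\lambda=\lambda_C$ open.

## Appendix A: Proofs

Throughout, payoffs are scaled to $[0,\lambda]$ and $\sigma(d)=1/(1+e^{-d})$. Adding a constant to all arguments of $B$ adds the same constant to its value.

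### A.1 Proof of Proposition 1

Consider a choice step $f=B(\cdot,c_1,\dots,c_k)$ with $k\ge1$, input $x$ and output $x'$. Let $y$ be the logit probability of the input action. Put $c=B(c_1,\dots,c_k)$, $d=c-x$ and $s=x'-x$. Then

$$x'=yx+(1-y)c,\qquad s=(1-y)d,\qquad f'(x)=y(1+s),\qquad y\le\sigma(d).\tag{1}$$

The last inequality holds because $\sum_ie^{-c_i}\ge e^{-\min_i c_i}\ge e^{-c}$.

Given a weight function $m$, define the *stretch* of a step as $|f'(x)|\,m(x)/m(x')$. Stretches multiply along a chain. If $m$ is positive and continuous on $[0,\beta]$ and all stretches are at most 1, then all chain derivatives are at most $\max m/\min m$ in absolute value.

**The bound $\lambda_C\ge6$.** Let $\beta<6$ and $m(x)=e^x(6-x)$. If $s\ge-1$, then $|1+s|\le e^s$ and $y(6-x)\le6-x'$, so the stretch is at most 1.

Otherwise put $t=-s>1$ and $g=-d\ge t$. Since $x\ge t$, the stretch is

$$ye^t(t-1)\frac{6-x}{6-x+t}\le ye^t\,\frac{(t-1)(6-t)}6.$$

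By (1), $y\le e^{-g}$, and hence $ye^t=ye^{g}e^{-yg}\le e^{-yt}\le1$. The last fraction is at most 1 unless $3<t<4$, where it is at most $25/24$. In that range, suppose $ye^t>24/25$. Then $yt>\frac{24}{25}\cdot4e^{-4}>0.07$, so $ye^t<e^{-0.07}<24/25$, a contradiction. Thus every stretch is at most 1.

**The bound $\lambda_C\le6.95$.** Let $\beta=6.95$ and $m(x)=e^x(\beta-x)$. A *round* starts at some $x\in[3.85,4]$. It applies $B(\cdot,0)$ once, and then applies $B(\cdot,\beta)$ until the value is at least $3.85$.

The first step gives $x'=x\sigma(-x)<0.082$. Its stretch is

$$\sigma(x)e^{-x'}\frac{(x-1-x')(\beta-x)}{\beta-x'}\ \ge\ e^{-0.022-0.082}\,\frac{(x-1.082)(6.95-x)}{6.868}\ >\ 1.24\,e^{-0.104},$$

because the numerator is smallest at $x=3.85$.

Each later step has $d=\beta-x\in(3.1,6.95]$ and moves up by $s=d\sigma(-d)\le de^{-d}<0.15$. These moves are bounded away from zero, so the round ends, again in $[3.85,4]$. The stretch of such a step is $(1+s)e^{-s}\ge e^{-s^2/2}$. The intervals $[d-s,d]$ have disjoint interiors and lie in $[2.95,\infty)$, where $te^{-t}$ decreases. Therefore

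$$\sum \frac{s^2}2\le\frac12\int_{2.95}^\infty te^{-t}\,dt<0.104.$$

A round thus has stretch at least $1.24\,e^{-0.208}>1$. Repeating rounds shows that $K_C(6.95)=\infty$.

**The value of $\lambda_A$.** On the half-line where $d\sigma(d)>1$, define

$$h(d)=d+\frac d{d\sigma(d)-1}=\frac{d^2}{d-1-e^{-d}}.$$

This function tends to infinity at both ends. Its only critical point satisfies $(d/2)\tanh(d/2)=1$, and there $h(d)=d+2$. So $\min h=2+2z_0$. By (1), a choice step with $s>0$ satisfies

$$xf'(x)\le x'\iff x(yd-1)\le d.\tag{2}$$

Let $\beta=2+2z_0$. Set $m(x)=e^{x-1}$ for $x\le1$ and $m(x)=x$ for $x\ge1$. Then $m$ is increasing, $m(x)/x$ is nonincreasing, and $m(x)\ge(1+x)/e$. We check that all stretches are at most 1.

- *Chance steps, and choice steps with $-2\le s\le0$.* Here $|f'(x)|\le y$, and $y\,m(x)\le m(yx)\le m(x')$.
- *Choice steps with $t=-s>2$.* Here $y\le e^{-t}$ and $m(x)=x'+t\le t(1+x')$. Since $t(t-1)e^{-t}<0.31<1/e$, we get $|f'(x)|m(x)\le(1+x')/e\le m(x')$.
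- *Choice steps with $s>0$ and $x<1$.* It suffices that $(1+s)e^{x-1}\le m(x+s)$. For $s\le1-x$ this is $1+s\le e^s$. For larger $s$, the right side grows faster in $s$ than the left.
- *Choice steps with $s>0$ and $x\ge1$.* We need (2). It is trivial if $yd\le1$. Otherwise it follows from $x\le\beta-d\le h(d)-d$ and $y\le\sigma(d)$.

Hence $K_A(2+2z_0)<\infty$.

Now let $\beta>2+2z_0$, and take $f=B(\cdot,\beta)$, $d=2z_0$ and $x=\beta-d$. Then $y=\sigma(d)$ and $x>h(d)-d$, so (2) fails. Follow $f$ by the chance step with $c=0$ and probability $x/x'$. The resulting chain fixes $x$ and has derivative $xf'(x)/x'>1$ there. Iterating it gives $K_A(\beta)=\infty$. ∎

### A.2 Proof of Theorem 2

We treat both parts together. Chance steps and chance nodes are allowed only in part 2. Put $v=\lambda/2$.

A *gadget* is a perfect-information tree without leader's nodes. Each leaf carries either a payoff in $[0,\lambda]$ or an input variable, and a variable may label several leaves. A chain is a gadget with exactly one input leaf.

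We write $G(x;p)$ for the expected payoff of $G$ on inputs $x$ when the follower uses logit weights $e^{-p\cdot\text{value}}$. It is jointly continuous in $x$, $p$, the payoffs and the chance probabilities. We omit $p$ when $p=1$. For a tree $T$ with no inputs, we write $T(p)$. A *loop* is a chain $\varphi$ with $\varphi(v)=v$, and its *multiplier* is $\varphi'(v)$.

**Lemma 1.** *Every real number is the multiplier of a loop. Some loop has $\varphi'(v)=0$ and $\varphi''(v)\ne0$.*

*Proof.* Choose $\beta$ strictly between the relevant threshold and $\lambda$. Let $J=[v-\beta/2,v+\beta/2]\subset(0,\lambda)$. By translation, chains with inputs and payoffs in $J$ have unbounded derivatives. They map $J$ into $J$.

We first construct a chain that carries any $x\in J$ to any $x'\in J$. The map $d\mapsto d\sigma(-d)$ has derivative $1/2$ at zero, so it has a smooth local inverse $d(s)$. Use $n$ steps $B(\cdot,c)$, each with displacement $s=(x'-x)/n$, by taking $c$ to be the current point plus $d(s)$. For one large $n$ independent of $x$ and $x'$, all these payoffs lie in $[0,\lambda]$. The derivative at $x$ is $[\sigma(d(s))(1+s)]^n$. This is positive and continuous on $J^2$, and so is bounded away from zero.

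Any chain taking $x\in J$ to $x'\in J$ can now be closed into a loop, by carrying $v$ to $x$ before it and $x'$ to $v$ after it. The set of multipliers is therefore unbounded.

Next let $c=\min J$ and $f=B(\cdot,c)$. Then $f'(c+g)=\sigma(-g)(1-g\sigma(g))$, which has a simple zero at some $g_0\in(1,2)$. The point $c+g_0$ is interior to $J$ because $\beta>4$. Closing $f$ at this point gives a loop with zero first derivative and nonzero second derivative.

Closing $f$ at nearby points gives multipliers that vary continuously and change sign, so they cover a neighborhood of zero. The set of multipliers is also unbounded and closed under products. Hence it is all of $\mathbb R$. ∎

For $\delta>0$, define the rescaled gadget

$$G^\delta(\xi;p)=\frac{G(v+\delta\xi_1,\dots,v+\delta\xi_k;p)-v}{\delta}.$$

A continuous function $F:\mathbb R^k\to\mathbb R$ is *realizable* if there are gadgets $G_\delta$ with $G_\delta^\delta(\cdot\,;1)\to F$ locally uniformly as $\delta\to0$. It is *chain-realizable* if these gadgets can be chains. Both classes are closed under composition. By a diagonal argument, both are closed under locally uniform limits.

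**Lemma 2.** *Univariate affine maps and $\xi\mapsto\xi^2$ are chain-realizable. Every continuous function is realizable.*

*Proof.* A leaf with payoff $v+\delta b$ realizes the constant $b$. A loop with multiplier $a$ realizes $a\xi$. The node $B(x_1,x_2)$ realizes $(\xi_1+\xi_2)/2$. These give all affine maps, and give the univariate ones by chains.

For the square, take the second loop of Lemma 1. It satisfies $\varphi(v+\delta\xi)-v=\kappa\delta^2\xi^2+O(\delta^3)$ for bounded $\xi$, with $\kappa\ne0$.

Fix $a>1$ and a loop $\psi$ with multiplier $a$. The deviations $t_j=\psi^j(v+t)-v$ satisfy $t_{j+1}=at_j(1+O(|t_j|))$. If $a^n|t|$ is small enough, induction and a geometric sum give $|t_j|\le2a^j|t|$ for $j\le n$, and

$$t_n=a^nt\,\bigl(1+O(a^n|t|)\bigr),$$

with a constant independent of $n$. Choose $n$ with $a^n\delta\in[1,a)$. Then

$$(\psi^n\circ\varphi)^\delta(\xi)=\kappa\,(a^n\delta)\,\xi^2+O(\delta).$$

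Letting $a$ decrease to 1 slowly enough as $\delta\to0$ realizes $\kappa\xi^2$, and hence $\xi^2$, by chains.

Squares and affine maps give products, and so all polynomials. The Weierstrass approximation theorem completes the proof. ∎

#### Fixing the gadgets

We use the following finite list.

- **Fold.** Let $H$ be $0.9$ times the third iterate of $2\xi^2-1$, so that $H(\cos t)=0.9\cos8t$. It is chain-realizable. Put $I_+=[\cos\frac{3\pi}8,\cos\frac\pi4]\subset(1/3,0.8)$ and $I_-=-I_+$. At the two endpoints of either interval, $H$ takes the values $-0.9$ and $0.9$.

- **Gates.** Let $\rho$ equal $-1/2$ on $(-\infty,0]$, equal $1/2$ on $[1/3,\infty)$, and be linear in between. The clause gates are the eight functions $\rho(\max(\pm\xi_1,\pm\xi_2,\pm\xi_3))$. The AND gate is $\rho(\min(\xi_1,\xi_2))$.

- **Detector** (part 1 only). Fix a loop $\psi$ with multiplier 2. Choose $\alpha,\eta_0\in(0,1/2)$ such that $\partial_x\psi(x;p)\ge3/2$ whenever $|x-v|\le\alpha$ and $p\in[1-\eta_0,1]$.

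  Consider the step $B(x,v,\dots,v)$ with $\lceil1/\delta\rceil$ copies of $v$. Its deviation from $v$, divided by $\delta$, tends to $\chi(x)=(x-v)e^{v-x}$ uniformly on $[0,\lambda]$. Since $\chi$ vanishes only at $v$, there is a continuous $F:\mathbb R\to[-0.9,0.9]$ with $F(0)=-0.9$ and $F(\chi(x))=0.9$ for all $x\in[0,\lambda]$ with $|x-v|\ge\alpha$.

  Feed this step into a gadget realizing $F$, and call the result $D$. Then $(D(x)-v)/\delta\to F(\chi(x))$ uniformly on $[0,\lambda]$.

Fix a rational $\delta<v$ for which all approximation errors are strictly below $0.1$. For the fold and the gates we require this on $[-1,1]^k$, and for $D$ on $[0,\lambda]$. By continuity and compactness, we can make the data of these gadgets rational and choose a rational $\eta\in(0,\eta_0]$ so that the errors stay below $0.1$ for all $p\in[1-\eta,1]$. These gadgets depend only on $\lambda$.

**Lemma 3.** *From a 3-CNF formula $\Phi$ one can construct in polynomial time a gadget $G_\Phi$ with one input variable and the following properties on the rectangle $(\xi,p)\in[-1,1]\times[1-\eta,1]$.*

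1. *If $\Phi$ is unsatisfiable, then $G_\Phi^\delta\le-0.4$ on the whole rectangle.*
2. *If $\Phi$ is satisfiable, then $G_\Phi^\delta\ge0.4$ somewhere on every continuous path in the rectangle whose $\xi$-coordinate covers $[-0.8,0.8]$.*

*Proof.* In rescaled coordinates, let $X_1=\xi$, and let $X_{i+1}$ be the fold gadget applied to $X_i$. All $X_i$ lie in $[-1,1]$. Because the fold is a chain, the tree for $X_i$ has size $O(i)$.

For each clause, apply the gate with the appropriate signs to the trees of its variables. Combine the clauses by a balanced binary tree of AND gates. All gate outputs lie in $[-0.6,0.6]$. Each gate needs a constant number of copies of its inputs, and the gate depth is logarithmic, so the total size is polynomial.

Suppose $\Phi$ is unsatisfiable. At any point of the rectangle, set variable $i$ to true exactly when $X_i>0$. Some clause is false, so its gate outputs at most $-0.4$. So does every AND gate above it.

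Suppose $\Phi$ is satisfiable, and consider a path as in the statement. If $X_i$ covers $[-0.8,0.8]$ on a closed parameter interval, then for either sign there is a closed subinterval that $X_i$ maps exactly onto $I_\pm$. On this subinterval $X_i$ attains both endpoints of $I_\pm$, so $X_{i+1}$ again covers $[-0.8,0.8]$.

Choosing the signs according to a satisfying assignment gives a point at which every $X_i$ lies in the prescribed interval. At that point, every gate outputs at least $0.4$. ∎

#### Agent response

The leader secretly chooses $+$ with probability $q$ and $-$ otherwise. Then $G_\Phi$ is played, with the follower observing all moves except the leader's. Input leaves pay $v\pm\delta$ according to the leader's move.

The follower's belief about that move is always $(q,1-q)$, so the scaled utility is $v+\delta\,G_\Phi^\delta(2q-1;1)$. By Lemma 3, its maximum is at most $v-0.4\delta$ if $\Phi$ is unsatisfiable, and at least $v+0.4\delta$ otherwise. This gives the gap for part 2.

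#### Counterfactual response

The leader publicly enters a tree $T$ with probability $p$, and otherwise receives 0. Counterfactual values in $T$ are $p$ times conditional values, so the scaled utility is $p\,T(p)$.

Choose an integer $k$ with $(1-\eta)(v+\lambda/k)\le v$, and put $\gamma=0.2\delta/(1+ke^\lambda)$. Let $\theta\in(0,\eta]$ be any constant with $(1-\theta)(v+2\gamma)\ge v+\gamma$. Note that $\gamma$ does not depend on $\theta$.

We need an input tree whose rescaled value covers $[-0.8,0.8]$ as $p$ ranges over $[1-\theta,1]$. Let $R_1$ be a leaf with payoff $v$. Let $R_2$ be a follower's node with two unequal payoffs and $R_2(1)=v$. Its value is strictly decreasing in $p$, so $R_1(1-\theta)\ne R_2(1-\theta)$.

Apply $\psi$ repeatedly to both trees. At $p=1$ both values remain $v$. At $p=1-\theta$ their distance grows by a factor of at least $3/2$ as long as both are within $\alpha$ of $v$. Hence one of the resulting trees, $R$, satisfies

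$$R(1)=v,\qquad |R(1-\theta)-v|>\alpha.$$

Let $S=D\circ R$. The function $(S(p)-v)/\delta$ lies in $[-1,1]$ for all $p\in[1-\eta,1]$. It is below $-0.8$ at $p=1$ and above $0.8$ at $p=1-\theta$. These properties survive a small perturbation of the payoffs of $R$ to rationals in $[0,\lambda]$. The tree $S$ does not depend on $\Phi$.

Let $X=G_\Phi\circ S$. Let $T$ be a follower's node whose children are $X$ and $k$ leaves with payoff $v$. Then

$$T(p)=v+\frac{X(p)-v}{1+ke^{p(X(p)-v)}}\le v+\frac\lambda k.$$

For $p<1-\eta$, the choice of $k$ gives $pT(p)\le v$. On the remaining interval we apply Lemma 3. If $\Phi$ is unsatisfiable, then $T(p)\le v$ there. If it is satisfiable, then $T(p^*)\ge v+2\gamma$ for some $p^*\ge1-\theta$. Thus

$$\begin{aligned}\Phi\text{ unsatisfiable}&\implies pT(p)\le v\ \text{ for all }p\in[0,1],\\ \Phi\text{ satisfiable}&\implies p^*T(p^*)\ge v+\gamma\ \text{ for some }p^*\in[1-\theta,1].\end{aligned}\tag{3}$$

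This gives the gap for part 1.

Finally, by (1), $B$ is $(1+\lambda)$-Lipschitz in the maximum norm on $[0,\lambda]^b$. A given strategy in either construction can therefore be evaluated to constant accuracy with polynomially many bits. So finding a nearly optimal strategy also decides $\Phi$. ∎

### A.3 Proof of Theorem 3

We keep the game in which the leader either enters a tree or receives 0. Here we work with counterfactual values $\hat T(p)=pT(p)$. A leaf with payoff $c$ has counterfactual value $pc$, and a node applies $B$ to the counterfactual values of its children. Since $U(p)\le p$, only $p\in[\varepsilon,1]$ needs attention.

Say that the pair $(a,b)$ is *achievable* if, for every small enough $\theta>0$, a polynomial-time reduction produces chance-free trees with the following properties:

- The payoffs are nonnegative and bounded by a constant $P$ independent of $\Phi$ and $\theta$.
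- If $\Phi$ is unsatisfiable, then $\hat T\le a$ on $[\varepsilon,1]$.
- If $\Phi$ is satisfiable, then $\hat T(p^*)\ge b$ for some $p^*\ge1-\theta$.

By (3) with $\lambda=7$, the pair $(3.5,\,3.5+\gamma)$ is achievable.

#### Increasing the ratio

We claim that if $(a,b)$ is achievable with $0<a<b$, then so is $(a+Qe^a+1,\;Qe^b)$ for every $Q>0$.

For a large integer $M$, let $A$ be a node with one leaf of payoff 0 and $j=\lceil e^M/\sqrt M\rceil$ leaves of payoff $M$. Then $\hat A(p)=pM\,\sigma(\ln j-pM)$, which is log-concave in $p$. As $M\to\infty$, we have $c:=\hat A(1)\sim\sqrt M$ and $\hat A(\varepsilon)\sim\varepsilon M$. So for large $M$, $\hat A\ge c$ on $[\varepsilon,1]$.

Add a new root whose children are the old tree and $k=\lceil Qe^c/c\rceil$ copies of $A$. It turns the counterfactual value $x$ into

$$x+g(\hat A(p)-x),\qquad\text{where } g(d)=\frac{kd}{k+e^d}.$$

The function $g$ decreases wherever $(d-1)e^d>k$. For large $M$ this includes all $d\ge c-a$. Also, $g(c-x)\to Qe^x$ uniformly for $x\in[0,P]$. Fix a large $M$.

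For $x\le a$ and $p\in[\varepsilon,1]$, the new value is at most $a+g(c-a)\le a+Qe^a+1$. For $x\in[b,P]$ and $p=1$, it exceeds $Qe^b$. By compactness, this remains true for all $p$ close enough to 1. The claim follows.

Apply the claim twice. The first application makes $b-a$ as large as desired. In the second, as $Q\to\infty$, the ratio of the new pair tends to $e^{b-a}$. We thus obtain an achievable pair $(a,b)$ with $b$ an integer and

$$a+1\le\frac{\varepsilon b}2,\qquad \sum_{j\ge0}e^{-\varepsilon c_j/4}\le1,\qquad\text{where } c_j=b+\frac j4.$$

#### Filling the payoff range

Let $\lambda\ge\lambda_\varepsilon:=\max(P,b,2/\varepsilon)$, where $P$ belongs to the final pair, and take $\theta\le\varepsilon/2$. Let $L$ be the last index with $c_L\le\lambda$. For $j=0,\dots,L$, add a new root that chooses between the current tree and a leaf with payoff $c_j$. The counterfactual values satisfy

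$$x_{j+1}=x_j+d_j\sigma(-d_j),\qquad d_j=pc_j-x_j.$$

Suppose $\Phi$ is unsatisfiable and $p\ge\varepsilon$. As long as $x_j\le a+1$, we have $d_j\ge\varepsilon c_j/2$. The increment is then at most $d_je^{-d_j}\le e^{-d_j/2}\le e^{-\varepsilon c_j/4}$. Since $x_0\le a$ and these bounds sum to at most 1, induction gives $x_{L+1}\le a+1\le\varepsilon\lambda$.

Suppose $\Phi$ is satisfiable and $p=p^*$. Then $d_0\le0$ and $d_{j+1}=d_j\sigma(d_j)+p/4$. Since $\sigma(1)<3/4$, induction gives $d_j\le1$ for all $j$. Hence

$$x_{L+1}\ge pc_{L+1}-1\ge(1-\theta)\lambda-1\ge(1-\varepsilon)\lambda.$$

Dividing by $\lambda$ gives the stated gap. A rational follower can always reach a leaf with payoff 0 in a copy of $A$, so the game has value 0. ∎

### A.4 Proof of Corollary 4

For part 1, use the game of Theorem 2(1) with $n+2$ variables and a single clause that asserts the last variable. It has $O(n)$ histories. The sign patterns of $X_1,\dots,X_{n+1}$ give $2^{n+1}$ disjoint subintervals of $[1-\theta,1]$, and on each of them $X_{n+2}$ covers $[-0.8,0.8]$.

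Each subinterval therefore contains a point of scaled utility at most $v$ and a point of scaled utility at least $v+\gamma$. Taking high and low points from alternate subintervals gives $2^n$ local maxima, separated by drops of at least $\gamma/\lambda$ in $U$.

For part 2, let a single player choose between the tree $X=G_\Phi\circ S$ and a leaf with payoff $v$, and suppose she is observed choosing the leaf. Under rationality $\lambda p$, the likelihood is $\sigma(p(X(p)-v))$. If $\Phi$ is unsatisfiable, this is at most $1/2$ for all $p\in[1-\eta,1]$. Otherwise it reaches at least $\sigma(0.4\delta(1-\eta))>1/2$ on that interval. ∎

### A.5 Proof of Theorem 5

#### Counterfactual response

A sequence $s$ of the follower is either empty or identified by its last information set and action $(I,a)$. Let $w_s$ be the sum of $\lambda\pi_c(z)r(z)u(z)$ over terminal histories $z$ with follower's sequence $s$. The scaled counterfactual values obey

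$$Q_s=w_s+\sum_{I\text{ directly after }s}V_I,\qquad V_I=B\bigl((Q_{(I,a)})_a\bigr),\qquad \lambda U=Q_\emptyset.\tag{4}$$

This recursion makes sense for any vector $w$. The *total* of a follower's strategy is the inner product of its realization plan with $w$. Call $w$ *$\beta$-bounded* if all totals lie in an interval of length $\beta$. Such vectors form a convex set. Every leader's strategy gives a $\lambda$-bounded vector.

**Lemma 4.** *If $w$ and $w'$ are $\beta$-bounded, then $|Q_\emptyset(w)-Q_\emptyset(w')|\le K_C(\beta)\,\|w-w'\|_1$.*

*Proof.* By convexity, it suffices to bound each partial derivative at a $\beta$-bounded vector. Let $s$ consist of $(I_1,a_1),\dots,(I_k,a_k)$. By (4),

$$\frac{\partial Q_\emptyset}{\partial w_s}=\prod_{j=1}^k\frac{\partial V_{I_j}}{\partial Q_{(I_j,a_j)}}.$$

Let $P_j(a)$ be the total when the follower plays $a_1,\dots,a_{j-1},a$ at $I_1,\dots,I_j$ and keeps her logit probabilities elsewhere. The difference $P_j(a)-Q_{(I_j,a)}$ does not depend on $a$. So $B$ has the same logit probabilities and partial derivatives at $P_j(\cdot)$ as at $Q_{(I_j,\cdot)}$. In particular, $B(P_j(\cdot))=P_{j-1}(a_{j-1})$ for $j\ge2$.

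The product is therefore the derivative of a chain of choice steps whose input and payoffs are totals. These lie in an interval of length $\beta$, so the product is at most $K_C(\beta)$ in absolute value. ∎

Fix $\beta\in(\lambda,\lambda_C)$. Lemma 4 gives $|U(r)-U(r')|=O(N\|r-r'\|_\infty)$. It also controls rounding errors in (4), since each such error is a perturbation of one coordinate of $w$. For a bounded leader, a grid on her action probabilities is therefore an FPTAS.

Now suppose the game has perfect information, and let $M$ be a large integer. Rounding from the root downward turns any strategy into one in which every $r(h)$ is a multiple of $1/M$ and has changed by at most $N/M$. This loses $O(N^2/M)$ in utility.

Evaluate such a strategy from the leaves upward, using a fixed procedure that rounds to multiples of $1/M$ with error at most $1/M$:

- At a leaf, round $\lambda\pi_c(z)r(z)u(z)$.
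- At a node of the leader or of chance, add the values of the children.
- At a node of the follower, round each $x_ae^{-x_a}$ and each $e^{-x_a}$, form the two sums, and round their quotient.

While values stay in $[-1,\lambda+1]$, each node introduces an error of $O(1/M)$. Indeed, with $b$ children both sums have error at most $b/M$, and the exact denominator is at least $be^{-\lambda-1}$.

The computed values are exact values for a perturbation of $w$ of $\ell_1$-norm $O(N/M)$. Each is an unperturbed counterfactual payoff under some follower's strategy, plus a combination of the errors with weights in $[0,1]$. For $M$ at least a large multiple of $N$, induction shows that the values stay in $[-1,\lambda+1]$ and that the perturbed vector is $\beta$-bounded. By Lemma 4, the error at the root is $O(N/M)$.

For each node $h$ and each grid value of $r(h)$, we compute the set of all attainable rounded values, with one witness strategy for each. By perfect information, strategies in different subtrees can be chosen independently once their reach probabilities are fixed. At a leader's node these probabilities sum to $r(h)$. At other nodes they all equal $r(h)$.

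We process the children one at a time, storing the attainable tuples of at most two partial sums. These are reach and value at a leader's node, value at a chance node, and numerator and denominator at a follower's node. Each sum has $O(NM)$ possible values, so the running time is polynomial. Taking $M=\Theta(N^2/\varepsilon)$ and returning the witness of the largest root value proves part 1.

#### Agent response

Remove chance moves of probability zero, and first let $r$ be fully mixed. Put $\pi(z)=\pi_c(z)r(z)$ and $\pi(I)=\sum_{h\in I}\pi_c(h)r(h)$.

Let $o$ range over the terminal histories and follower's information sets that directly follow a sequence $s$. Set $t_o=\pi(o)/\pi(I)$ if $s=(I,a)$, and $t_o=\pi(o)$ if $s$ is empty. By perfect recall, these numbers form a probability distribution for each $s$. The scaled conditional values obey

$$Q_s=\sum_o t_oV_o,\qquad V_z=\lambda u(z),\qquad V_I=B\bigl((Q_{(I,a)})_a\bigr),\qquad\lambda U=Q_\emptyset.$$

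For arbitrary distributions $t$, all values lie in $[0,\lambda]$. The derivative of $Q_\emptyset$ with respect to any $Q_s$ is the derivative of a chain of choice and chance steps. Hence $U$ is $K_A(\lambda)$-Lipschitz in $t$ in the $\ell_1$-norm. This constant is finite by Proposition 1.

Each $t_o$ is a ratio of affine functions of $r$ with positive denominator. The equations $t_o=i/M$, for $0\le i\le M$, therefore define $O(NM)$ hyperplanes, after discarding those that hold identically.

For a bounded leader, the polytope of realization plans has constant dimension. The hyperplanes cut it into polynomially many full-dimensional cells, and a rational interior point of each can be found in polynomial time. Within one cell each $t_o$ varies by at most $1/M$, so $U$ varies by $O(N/M)$.

Finally, $U$ is continuous on the whole polytope. This follows by induction from the leaves: wherever $\pi(I)>0$, a term $t_oV_o$ with $\pi(o)\to0$ tends to zero because $V_o$ is bounded. The supremum of $U$ over the open cells thus equals OPT. Evaluating one point per cell to accuracy $\varepsilon/4$, with $M=\Theta(N/\varepsilon)$, proves part 2. ∎
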